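# Sharp Shrinkage Rates of Robust Error Bounds for Vector-Valued Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic error bounds for kernel regression under norm-bounded noise have recently been extended to outputs in any Hilbert space. In this paper, we ask how fast the best possible bound of this kind shrinks as random data accumulate. For Sobolev kernels and noise of truncated Gaussian type, we determine the rate up to constant factors for every covariance of infinite or sufficiently large rank. The rate depends on the covariance through one explicit effective dimension, and it is polynomially slower than the rate for nondegenerate noise in any finite dimension. In particular, for truncated Gaussian noise in a function space, every robust bound exceeds the actual error of kernel ridge regression by a power of the sample size. The upper bound extends to all symmetric noise distributions. Two examples illustrate the results.

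## I. Introduction

Robust control with a learned model requires an error bound that holds for every admissible disturbance. Kernel methods supply such bounds when the noise is bounded and the unknown function has bounded norm in a reproducing kernel Hilbert space (RKHS). For scalar outputs, there are explicit bounds for kernel ridge regression (KRR) [1] and optimal bounds given by convex programs [2]. Lahr et al. [3] obtained optimal directional bounds for finitely many outputs. Wang and Jones [4] derived a norm bound for outputs in an arbitrary Hilbert space, which covers trajectories and spatial fields.

However, these results concern a fixed dataset and do not say how many samples are needed to certify a given accuracy. For parametric models, this question belongs to set-membership estimation [5]–[7]. There, the uncertainty set can shrink faster than the least-squares error, provided that the noise approaches the boundary of its support in enough directions to confine the parameter. Similar fast rates occur in scalar nonparametric regression with irregular errors [8].

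This mechanism is unavailable for function-valued outputs, because finitely many noise vectors always leave an orthogonal direction untouched. In that direction, only the curvature of the noise ball constrains the unknown function. Moreover, a competing function can loosen this constraint by spending part of its RKHS norm on fitting the noise.

How much noise can be fitted is a question about the margin of randomly labelled points. For features with independent sub-Gaussian coordinates, the answer is governed by the covariance spectrum [9]. Our features are products of a noise vector and a kernel section, so their coordinates are dependent, and each sample has its own threshold. We handle them with a spatially localized version of the multistage majority rule of Kim and Roche [10], followed by a local repair step.

In this work, we show that certifying accuracy $r$ takes on the order of $r^{-n/\nu-2\alpha}\mathcal N(r)$ samples. Here, $n$ is the input dimension, $\nu$ is the Matérn smoothness, $\alpha$ describes the noise near the boundary of its ball, and $\mathcal N$ is an effective dimension. The finite-dimensional count is $r^{-n/\nu-\alpha}$. To our knowledge, no shrinkage rate was previously known for infinite-dimensional outputs.

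## II. Preliminaries and Problem Formulation

### A. Notation

Let $\mathcal X=[0,1]^n$, and let $\mathcal Y$ be a real separable Hilbert space with norm $\|\cdot\|$. Positive constants $c,C$ may change between occurrences and never depend on the sample size $m$ or the accuracy $r$. We write $R_m\asymp_{\mathbb P}a_m$ if, for every $\eta>0$, there is $c>0$ such that $\mathbb P(ca_m\le R_m\le a_m/c)\ge1-\eta$ for all large $m$.

Let $Q=(-\frac12,\frac12)^n$. Fix a smooth $\psi:\mathbb R^n\to[0,1]$ supported in $Q$ and equal to one on $Q/2$. Its translated and rescaled copy on a cube $q$ is $\psi_q$.

### B. Vector-Valued Sobolev RKHS

Fix $s>n/2$ and put $\nu=s-n/2$. We use three standard facts [11]. Their vector-valued versions follow by summing over an orthonormal basis of $\mathcal Y$.

- **(S1)** $H^s(Q;\mathcal Y)$ embeds in a Hölder space. Its norm is equivalent to $\|U\|_{L^2}+|U|_s$, where the top-order seminorm satisfies $|u(x+h\,\cdot)|_s\le h^\nu|u|_s$.
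- **(S2)** The scalar space $H^s(Q)$ has an orthonormal basis $(\varphi_j)$ with $\|\varphi_j\|_{L^2}^2\le Cj^{-2s/n}$.
- **(S3)** On $H^s(\mathbb R^n;\mathcal Y)$, multiplication by $\psi$ is bounded, and $\|U(\cdot/\ell)\|_{H^s}\le\ell^{-\nu}\|U\|_{H^s}$ for $\ell\le1$. For disjoint cubes of side $\ell\le1$, we have $\|\sum_qc_q\psi_q\|_{H^s}^2\le C\ell^{-2\nu}\sum_q\|c_q\|^2$.

The last inequality is immediate for integer orders and follows for other orders by interpolation.

### C. Problem Formulation

We observe $y_i=f(x_i)+\delta_i$ for $i=1,\dots,m$. The known noise bound is normalized to $\|\delta_i\|\le1$.

**Assumption 1.** The RKHS $\mathcal H$ equals $H^s(\mathcal X;\mathcal Y)$ with an equivalent norm, and $\|f\|_{\mathcal H}<\Gamma$ for a known $\Gamma$.

This covers any Matérn kernel of smoothness $\nu$ multiplied by a positive, boundedly invertible operator.

Fix an interior point $x\in\mathcal X$ and define
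$$
\mathcal F_m=\{g\in\mathcal H:\|g\|_{\mathcal H}\le\Gamma,\ \|g(x_i)-y_i\|\le1\ \forall i\},\qquad
R_m=\inf_{\hat y\in\mathcal Y}\sup_{g\in\mathcal F_m}\|g(x)-\hat y\|.
$$
Any member of $\mathcal F_m$ could have produced the data. Hence, every robust bound for every estimator, including [4, Theorem 1], is at least $R_m$.

Call $\epsilon_i=1-\|\delta_i\|^2$ the *slack* of sample $i$. A function $f+u$ agrees with the data exactly when
$$
\|u(x_i)\|^2\le\epsilon_i+2\langle\delta_i,u(x_i)\rangle\quad\text{for all }i. \tag{1}
$$
The next two assumptions serve only to measure the size of $R_m$. Its validity as a bound does not depend on them.

**Assumption 2.** The inputs are i.i.d. with a density bounded above and away from zero. The noise vectors are i.i.d., symmetric, and independent of the inputs.

**Assumption 3.** The noise has a density with respect to a Gaussian measure $N(0,\Sigma)$ on $\mathcal Y$. For some $\alpha>0$, this density lies between two positive multiples of $(1-\|\delta\|^2)^{\alpha-1}$ on the open unit ball and vanishes elsewhere.

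Truncated Gaussian noise has $\alpha=1$, as does uniform noise on a finite-dimensional ball. Let $\mu_1\ge\mu_2\ge\cdots$ be the nonzero eigenvalues of $\Sigma$, with orthonormal eigenvectors $b_k$. Let $\Pi$ be the orthogonal projection onto $\{b_1,b_2\}^\perp$.

**Lemma 1.** *Let Assumption 3 hold with $\operatorname{rank}\Sigma\ge2$. The law of $(\epsilon,\Pi\delta)$ is at most $C$ times the law of an independent pair $(\epsilon',\xi)$, where $\mathbb P(\epsilon'\le t)=t^\alpha$ on $[0,1]$ and $\xi\sim N(0,\Pi\Sigma)$. Moreover, for $0<t\le\frac12$,*
$$
ct^\alpha\le\mathbb P(\epsilon\le t)\le Ct^\alpha,\qquad \mathbb E[\langle\delta,b_k\rangle^2\mid\epsilon\le t]\le C\mu_k .
$$

*Proof.* Under $N(0,\Sigma)$, the variable $\|\delta\|^2-\|\Pi\delta\|^2$ is independent of $\Pi\delta$. Polar coordinates show that its density is bounded above, and bounded away from zero on $(0,1]$. The upper density bound gives the domination. The lower density bound gives $\mathbb P(\epsilon\le t)\ge ct^\alpha$, since $\|\Pi\delta\|^2\le\frac12$ has positive Gaussian probability. The moment bound follows for $k\ge3$ and is trivial for $k\le2$. ∎

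Given a small $r>0$, we use the local coordinates $z_i=(x_i-x)/h$, where $h=r^{1/\nu}$.

## III. Optimal Robust Bounds

### A. Weighted KRR

We first relate $R_m$ to KRR. Consider a kernel $G\cdot I$ with $G$ scalar. For positive weights $W=\operatorname{diag}(w_i)$, put $A_w=(G_{XX}+W^{-1})^{-1}$ and
$$
\hat f_w(x)=G_{xX}A_w\boldsymbol y,\qquad P_w(x)=G(x,x)-G_{xX}A_wG_{Xx},
$$
$$
\beta_w^2=\Gamma^2+\sum_iw_i-\sum_{i,j}(A_w)_{ij}\langle y_i,y_j\rangle .
$$
Suppose that $\|f\|_{\mathcal H}<\Gamma$ and all $\|\delta_i\|<1$. For finite-dimensional $\mathcal Y$, [3, Theorem 1] states that every unit vector $b$ satisfies
$$
\sup_{g\in\mathcal F_m}\langle b,g(x)\rangle=\inf_w\Big(\langle b,\hat f_w(x)\rangle+\beta_w\sqrt{P_w(x)}\Big). \tag{2}
$$
The following consequence resembles Beck's exactness result for intersections of balls [12].

**Proposition 1.** *In this setting and for any $\mathcal Y$, we have $\|\hat f_w(x)-f(x)\|\le\beta_w\sqrt{P_w(x)}$. If the $y_i$ do not span $\mathcal Y$, then $R_m=\inf_w\beta_w\sqrt{P_w(x)}$.*

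*Proof.* Projection onto the span of $b,y_1,\dots,y_m$ preserves feasibility and $\langle b,g(x)\rangle$, so (2) holds in any $\mathcal Y$. Varying $b$ gives the error bound for all $g\in\mathcal F_m$. If $b$ is orthogonal to every $y_i$, then (2) applied to $\pm b$ shows that the feasible values have width $2\inf_w\beta_w\sqrt{P_w(x)}$ along $b$. ∎

For these kernels and infinite-dimensional outputs, the rates below are therefore attained by an explicit KRR bound with optimized weights.

### B. Finite-Dimensional Outputs

All our upper bounds use the following localization.

**Lemma 2.** *Under Assumption 1, there are a constant $B$ and a fixed partition of $Q$ into congruent subcubes with the following property. If $\|u\|_{\mathcal H}\le2\Gamma$ and $\|u(x)\|\ge r$, then for some $t\in(0,1]$ the function $V(z)=tu(x+hz)/r$ has $\|V\|_{H^s(Q)}\le B$ and stays within $\frac14$ of a unit vector on one subcube.*

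*Proof.* Choose $t$ so that $\sup_Q\|V\|=1$. Then $\|V\|_{L^2}\le1$ and $|V|_s\le Ch^\nu/r=C$. By (S1), $V$ has a fixed modulus of continuity. In a sufficiently fine partition, take a subcube whose closure contains a maximizer of $\|V\|$. ∎

If $R_m>r$, the lemma applies to $u=g-f$ for some $g\in\mathcal F_m$. By convexity, $tu$ satisfies (1), so
$$
r^2\|V(z_i)\|^2\le\epsilon_i+2r\langle\delta_i,V(z_i)\rangle\quad\text{whenever }z_i\in Q. \tag{3}
$$
As a baseline, we recover the exponent familiar from irregular regression [8].

**Proposition 2.** *Let Assumptions 1–3 hold with $\dim\mathcal Y<\infty$ and $\Sigma$ invertible. Then $R_m\asymp_{\mathbb P}m^{-1/(n/\nu+\alpha)}$.*

*Proof.* Fix a finite $\frac14$-net of the unit sphere. If $R_m>r$, then $V$ is within $\frac12$ of a net point $b$ on some subcube. A sample in that subcube with $\langle\delta_i,b\rangle\le-\frac34$ and $\epsilon_i<r/2$ contradicts (3). For each subcube and net point, a sample is of this type with probability at least $cr^{n/\nu+\alpha}$. Thus $\mathbb P(R_m>r)\le C\exp(-cmr^{n/\nu+\alpha})$.

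Conversely, with probability at least $1-Cmr^{n/\nu+\alpha}$, every sample with $z_i\in Q$ has $\epsilon_i>3r$. Both perturbations $u(x+hz)=\pm cr\psi(z)b$ are then feasible by (1) and (S3), so $R_m\ge cr$. ∎

### C. Infinite-Dimensional Outputs

Define
$$
p_k=\min\Big\{\frac{\mu_k}{r^2},\Big(\frac{\mu_k}{r^2}\Big)^{\frac n{2s}}\Big\},\qquad
\mathcal N(r)=\sum_kp_k,\qquad M(r)=r^{-n/\nu-2\alpha}\mathcal N(r). \tag{4}
$$
The function $M$ is continuous and decreases strictly from $\infty$ to $0$. Let $r_m$ solve $M(r_m)=m$.

**Theorem 1.** *Let Assumptions 1–3 hold. Suppose that $\mathcal Y$ is infinite-dimensional or $\Sigma$ is singular, and that*
$$
19+8\nu(2\alpha+1)/n\le\operatorname{rank}\Sigma\le\infty .
$$
*Then $R_m\asymp_{\mathbb P}r_m$.*

The sample count $M(r)$ has three factors. A fraction $r^{n/\nu}$ of the inputs is close enough to $x$ to matter. Among these, a fraction $r^{2\alpha}$ has slack below $r^2$, which is what constrains an orthogonal displacement of size $r$. Finally, the RKHS can fit away about $\mathcal N(r)$ such samples.

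**Corollary 1.** *If Assumptions 1–3 hold and $\mu_k\asymp k^{-2a}$ with $a>\frac12$, then*
$$
R_m\asymp_{\mathbb P}
\begin{cases}
m^{-1/(n/\nu+2\alpha+1/a)},&a<s/n,\\
(m/\log m)^{-1/(n/\nu+2\alpha+n/s)},&a=s/n,\\
m^{-1/(n/\nu+2\alpha+n/s)},&a>s/n.
\end{cases}
$$

Indeed, splitting the sum in (4) at $k=r^{-1/a}$ gives $\mathcal N(r)\asymp r^{-1/a}$, $r^{-n/s}\log(1/r)$, and $r^{-n/s}$, respectively.

**Remark 1 (Comparison with the actual error).** For a Matérn kernel $G\cdot I$, ordinary KRR with $w_i=1$ has error $O_{\mathbb P}(m^{-1/(n/\nu+2)})$ in every output dimension. To see this, recall that
$$
P_{\boldsymbol 1}(x)=\min_{a\in\mathbb R^m}\Big\|G(x,\cdot)-\sum_ia_iG(x_i,\cdot)\Big\|_G^2+|a|^2
=\sup\Big\{u(x)^2:\|u\|_G^2+\sum_iu(x_i)^2\le1\Big\}.
$$
The minimizer gives the KRR coefficients, so the mean squared error given the inputs is at most $(\Gamma^2+1)P_{\boldsymbol 1}(x)$. By the scalar case of Lemma 2, $P_{\boldsymbol 1}(x)>r^2$ forces some subcube to contain at most $2/r^2$ samples. This has vanishing probability when $r\to0$ and $m\ge Cr^{-n/\nu-2}$.

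For $\alpha=1$, the robust bound of Proposition 2 shrinks faster than this KRR rate. Under Theorem 1 the order is reversed, since $\mathcal N(r)\ge cr^{-n/s}$. Every robust bound then exceeds the actual KRR error by a power of $m$.

**Remark 2 (Sensitivity to the noise bound).** Let Assumptions 1 and 2 hold with $\dim\mathcal Y=\infty$ and $\rho=\operatorname{ess\,sup}\|\delta\|<1$. If $\Gamma$ is large enough, then $R_m\to\sqrt{1-\rho^2}$ almost surely. Constant perturbations of this size orthogonal to all $\delta_i$ satisfy (1). For the converse, take $\delta^*$ in the support with norm close to $\rho$. Add (1) for two samples with inputs near $x$ and noise near $\pm\delta^*$, and use equicontinuity. Thus $\rho=0.99$ leaves a permanent error bound of about $0.14$.

We prove the two halves of Theorem 1 in turn.

### D. Upper Bound

The upper bound needs neither a density nor a rank condition.

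**Proposition 3.** *Let Assumptions 1 and 2 hold, and let $F=\mathbb P(\epsilon\le r^2/4)>0$. Take any orthonormal basis $(b_k)$ of $\mathcal Y$ and numbers $\mu_k\ge\mathbb E[\langle\delta,b_k\rangle^2\mid\epsilon\le r^2/4]$, and define $\mathcal N$ by (4). For $r\le r_0$,*
$$
\mathbb P(R_m>r)\le2\exp\big(-c\,m\,r^{n/\nu}F/\mathcal N(r)\big),
$$
*where $c,r_0>0$ do not depend on the noise distribution.*

*Proof.* We may assume $\mathcal N<\infty$ and $r\le1$. Since $\sum_k\mu_k\ge\frac34$, we have $\mathcal N\ge\frac34$. Put $N=\lceil A\mathcal N\rceil$ for a large constant $A$, and consider a batch of $m_0=\lceil CN/(h^nF)\rceil$ samples.

Fix a subcube from Lemma 2. Except with probability $e^{-N/4}$, it contains at least $N$ samples with $\epsilon_i\le r^2/4$. Keep the first $N$. They are i.i.d., with $z_i$ of bounded density and independent of the symmetric vector $\delta_i$. If this is the subcube selected by Lemma 2, then (3) gives
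$$
\|V\|_{H^s(Q)}\le B,\qquad\langle\delta_i,V(z_i)\rangle\ge r/8,\quad i=1,\dots,N. \tag{5}
$$
We bound the probability that any $V$ satisfies (5).

Let $\phi_i\in H^s(Q;\mathcal Y)$ represent $V\mapsto\langle\delta_i,V(z_i)\rangle$, and let $\Phi=N^{-1}\sum_i\phi_i\otimes\phi_i$. Let $D$ be the number of eigenvalues of $\Phi$ above $\lambda=(r/(80B))^2$. By (S2), the diagonal entries of $\Phi$ in the basis $(\varphi_jb_k)$ have means at most $Cj^{-2s/n}\mu_k$.

Remove the basis vectors whose diagonal entry has mean above $\lambda$. By eigenvalue interlacing, $D$ is at most the number removed plus $\lambda^{-1}$ times the trace of the remaining compression. Therefore,
$$
\mathbb ED\le\sum_{j,k}\min\{1,Cj^{-2s/n}\mu_k/r^2\}\le C\mathcal N,
$$
and $\mathbb P(D>N/100)\le C/A$.

Suppose that $V$ satisfies (5), and let $V_0$ be its projection onto the top $D$ eigenvectors. Then
$$
N^{-1}\sum_i\langle\phi_i,V-V_0\rangle^2\le\lambda B^2=(r/8)^2/100 .
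$$
Hence, $\langle\phi_i,V_0\rangle>0$ for all but at most $N/100$ indices.

By symmetry, write $\phi_i=\sigma_i\phi_i'$ with independent uniform signs $\sigma_i$, and condition on the $\phi_i'$. This fixes $\Phi$. If $D\le N/100$, Sauer's lemma shows that the top eigenspace produces at most $(100e)^{N/100}$ sign patterns on the $\phi_i'$. Each pattern has at most the same number of sign vectors within Hamming distance $N/100$. The conditional probability of (5) is thus at most $2^{-N}(100e)^{N/50}\le2^{-N/2}$.

Summing over the subcubes and taking $A$ large gives $\mathbb P(R_{m_0}>r)\le\frac12$. Additional data only shrink the feasible set, so independent batches give $\mathbb P(R_m>r)\le2^{-\lfloor m/m_0\rfloor}$. ∎

Choosing the $\mu_k$ equal to the conditional moments gives $\mathcal N(r)\le r^{-2}$. Thus $R_m\to0$ for every symmetric noise whose norm comes arbitrarily close to one, whichever directions it visits.

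Under Assumption 3, Lemma 1 and Proposition 3 give $\mathbb P(R_m>r)\le2e^{-cm/M(r)}$. Since $M(tr)\le t^{-n/\nu}M(r)$ for $t\ge1$, the upper half of Theorem 1 follows.

### E. Lower Bound

We first work with an auxiliary sample of $m'$ i.i.d. triples $(x_i,\epsilon_i,\xi_i)$. Their three components are independent, $x_i$ is uniform, $\mathbb P(\epsilon_i\le t)=t^\alpha$, and
$$
\xi_i=\sum_{k\ge3}\sqrt{\mu_k}\,g_{ik}b_k
$$
with independent standard Gaussians $g_{ik}$. Only indices with $z_i\in Q$ are considered. Put $e_i=\epsilon_i/r^2$. We will construct $V\in H^s(\mathbb R^n;\Pi\mathcal Y)$ such that
$$
\mathbb E\|V\|_{H^s}^2\le C,\qquad\langle\xi_i,V(z_i)\rangle\ge r(1-e_i)\quad\text{whenever }\|\xi_i\|\le1. \tag{6}
$$

Assume $r^2\le\mu_1$ and $m'\le\kappa M(r)$, where $\kappa\in(0,1]$ is chosen below. Put $\beta=\alpha+2$. Every Borel set $A$, of volume $|A|$, then satisfies
$$
\mathbb E\,\#\{i:z_i\in A,\ e_i\le t\}\le\kappa\mathcal N|A|t^\alpha,\qquad
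\mathbb E\sum_{z_i\in A}(1+e_i)^{-\beta}\le C\kappa\mathcal N|A|. \tag{7}
$$
Set
$$
L=\mathcal N/p_1\ge1,\qquad\gamma=4+2\nu(2\alpha+1)/n,\qquad J=\lfloor2\gamma\rfloor+1,\qquad d=2J+1.
$$
The rank condition ensures that $\operatorname{rank}\Sigma\ge d$. We write $\mathbb P_i$ and $\mathbb E_i$ for conditioning on $(z_i,e_i)$.

The coordinates $k>d$ will satisfy most of the constraints. The coordinates $3\le k\le d$ are reserved for repairing the others.

**Lemma 3.** *For sufficiently small $\kappa$, there are a deterministic $\tau\in[1/(2L),1/2]$ and a random function $V_1$, with values in $\operatorname{span}\{b_k:k>d\}$ and constructed without the $g_{ik}$ for $k\le d$, such that $\|V_1\|_{H^s}\le C$. The deficits*
$$
v_i=\big(1-e_i+\tau(1+e_i)-\langle\xi_i,V_1(z_i)\rangle/r\big)_+
$$
*satisfy $\mathbb P_i(v_i>0)\le Ce^{-c\sqrt L}$ and $v_i\le((3-e_i)/2+\Xi_i)_+$, where $\Xi_i\ge0$ and $\mathbb E_i\Xi_i^p\le C_p$ for every $p\ge1$.*

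*Proof.* We choose a small constant $\theta$, then $\kappa$, then a large constant $L_0$. If $L<L_0$, take $V_1=0$, $\tau=\frac12$, and $\Xi_i=0$. Otherwise, put $T=\lfloor\frac14\log_2L\rfloor$ and $\tau=2^{-T-1}$.

*Step 1: Blocks and scales.* We have $\sum_{k>d}p_k\ge\mathcal N/2$ and $p_k\le\mathcal N/L\le2^{-T-2}\mathcal N$. Grouping consecutive indices $k>d$ therefore gives disjoint finite blocks $\mathcal K_1,\dots,\mathcal K_T$ with
$$
S_t:=\sum_{k\in\mathcal K_t}p_k\in[2^{-t-2}\mathcal N,\,2^{-t-1}\mathcal N].
$$
Assign to coordinate $k$ the length $\ell_k=\min\{1,p_k^{-1/n}\}\ge\ell_1$. By (4),
$$
p_k\ell_k^n\le1,\qquad p_k\ell_k^{-2\nu}=\mu_k/r^2. \tag{8}
$$
Fix a grid of cubes of side $\ell_1$, called *cells*. Each cell has volume $L/\mathcal N$.

*Step 2: The rounds.* Start with $Y_i^0=0$. The deficits before round $t$ are
$$
v_i^t=\big(1-e_i+2^{-t}(1+e_i)-Y_i^{t-1}\big)_+ .
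$$
Put $\theta_t=\theta8^{-t}$. Call a cell *active* in round $t$ if the sum of $(v_i^t)^2$ over its samples is at most $\theta_t^2L$. Set $\tilde v_i=v_i^t$ in active cells and $\tilde v_i=0$ elsewhere. Counting cells shows that every cube $q$ of side at least $\ell_1$ satisfies
$$
\sum_{z_i\in q}\tilde v_i^2\le3^n\theta_t^2\mathcal N|q|. \tag{9}
$$

For each $k\in\mathcal K_t$, draw a grid of side $\ell_k$ with an independent uniform shift. For a cube $q$ of this grid, define
$$
a_{kq}=(\tilde v_i\psi_q(z_i))_{z_i\in q},\qquad Z_{kq}=|a_{kq}|^{-1}\sum_{z_i\in q}\tilde v_i\psi_q(z_i)g_{ik},
$$
where $|a_{kq}|$ is the Euclidean norm, and $Z_{kq}=0$ if $a_{kq}=0$. Set
$$
U_k=2^{n+3}\frac{p_k}{S_t}\sum_q|a_{kq}|\operatorname{sign}(Z_{kq})\psi_q,\qquad
Y_i^t=Y_i^{t-1}+\sum_{k\in\mathcal K_t}g_{ik}U_k(z_i).
$$
Finally, let $V_1=r\sum_t\sum_{k\in\mathcal K_t}\mu_k^{-1/2}U_kb_k$. Then $\langle\xi_i,V_1(z_i)\rangle=rY_i^T$ and $v_i=v_i^{T+1}$. By (S3), (8), and (9) applied to $Q$,
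$$
\|V_1\|_{H^s}^2\le C\sum_t\sum_{k\in\mathcal K_t}\frac{r^2}{\mu_k}\ell_k^{-2\nu}\frac{p_k^2}{S_t^2}\theta_t^2\mathcal N
=C\sum_t\frac{\theta_t^2\mathcal N}{S_t}\le C .
$$

*Step 3: The effect of one round.* Condition on all $(z_i,e_i)$ and on the earlier rounds. Decompose each vector $(g_{ik})_{z_i\in q}$ along $a_{kq}$ and its orthogonal complement. This gives
$$
Y_i^t-Y_i^{t-1}=\tilde v_iH_i+X_i^t,\qquad H_i=2^{n+3}\sum_{k\in\mathcal K_t}\frac{p_k}{S_t}\psi_q(z_i)^2|Z_{kq}|,
$$
where $q$ is the cube of grid $k$ containing $z_i$.

Given the shifts, the orthogonal components are independent centered Gaussian vectors, independent of the $Z_{kq}$. Multiplying them by $\operatorname{sign}Z_{kq}$ preserves their joint law. By (8) and (9), $X^t$ is therefore centered Gaussian with covariance at most
$$
C\sum_{k\in\mathcal K_t}\frac{p_k^2}{S_t^2}\theta_t^2\mathcal N\ell_k^n\,I\preceq\sigma_t^2I,\qquad\sigma_t:=C_1\theta2^{-5t/2}.
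$$
We require $C_1\theta\le1$. The variable $\Xi_i=\sum_t|X_i^t|$ then has the stated moments. Since $H_i\ge0$, we have $Y_i^T\ge-\Xi_i$, which gives the stated bound on $v_i$.

Suppose that $\tilde v_i>0$. The events $\{\psi_q(z_i)=1,\ |Z_{kq}|\ge\frac12\}$ are independent over $k$, and each has probability at least $2^{-n-1}$. Also, $\sum_k(p_k/S_t)^2\le4L^{-3/4}$. By Hoeffding's inequality, $H_i<1$ has conditional probability at most $e^{-cL^{3/4}}$.

*Step 4: A given cell stays active.* Fix $i$, and let $q_0$ be its cell. By (7) and a Chernoff bound,
$$
\sum_{z_j\in q_0}(1+e_j)^{-\beta}\le C\kappa L
$$
except with $\mathbb P_i$-probability $e^{-c\kappa L}$. For small $\kappa$, this sum is at most $L$. It also makes $q_0$ active in round one, since $v_j^1=(3-e_j)_+/2$.

If $q_0$ is active in round $t$, its samples satisfy
$$
v_j^{t+1}\le v_j^t\mathbf 1\{H_j<1\}+\big(|X_j^t|-2^{-t-1}(1+e_j)\big)_+. \tag{10}
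$$
Take Euclidean norms over $z_j\in q_0$. By Markov's inequality, the first term has norm at most $\theta_{t+1}\sqrt L/3$, except with probability $Ce^{-cL^{3/4}}$.

For the second term, use $(|X|-y)_+^2\le|X|^{\beta+2}/y^\beta$. Its expected norm is at most
$$
C\sigma_t(2^t\sigma_t)^{\beta/2}\sqrt L\le C\theta^22^{-4t}\sqrt L\le\theta_{t+1}\sqrt L/3
$$
for small $\theta$. This norm is a 1-Lipschitz function of $X^t$. By Gaussian concentration, it exceeds its mean by more than $2^T\sigma_t$ with probability at most $e^{-4^T/2}\le e^{-\sqrt L/8}$. Moreover, $2^T\sigma_t\le C\theta_tL^{3/8}\le\theta_{t+1}\sqrt L/3$ for $L\ge L_0$.

Thus $q_0$ is active in all $T$ rounds, except with probability $Ce^{-c\sqrt L}$. If it is, then (10) shows that $v_i>0$ requires either $\tilde v_i>0$ and $H_i<1$ in round $T$, or $|X_i^T|>2^{-T-1}$. Both events have probability at most $Ce^{-c\sqrt L}$. ∎

**Lemma 4.** *There is a random function $V_2$, with values in $\operatorname{span}\{b_3,\dots,b_d\}$, such that $V=V_1+V_2$ satisfies (6).*

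*Proof.* Let $\zeta_i$ be the projection of $\xi_i$ onto this span, which has dimension $2J-1$. For integers $l\ge0$, define
$$
\rho_l=\big(\mathcal N2^{(2\alpha+1)l}\big)^{-1/n},\qquad
I_{il}=\{j\ne i:|z_j-z_i|_\infty\le\rho_l,\ e_j\le2J4^l\}.
$$
Let $\omega_{il}$ be the component of $\zeta_i$ orthogonal to $\{\zeta_j:j\in I_{il}\}$. Call level $l$ *good* for $i$ if $\#I_{il}<J$ and $\|\omega_{il}\|\ge2^{-l}$.

By (7), the binomial variable $\#I_{il}$ has conditional mean at most $C2^{-l}$, so $\mathbb P_i(\#I_{il}\ge J)\le C2^{-Jl}$. If $\#I_{il}<J$, then $\omega_{il}$ is the projection of a nondegenerate Gaussian vector onto an independent subspace of dimension at least $J$. Its norm is below $2^{-l}$ with probability at most $C2^{-Jl}$. Let $l_i^*$ be the first level from which all levels are good. Since $J>2\gamma$, we obtain $\mathbb E_i2^{2\gamma l_i^*}\le C$.

Let $l_i$ be the least $l\ge l_i^*$ with $2^l\ge1+e_i+v_i/\tau$, and define
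$$
V_2(z)=r\sum_{i:v_i>0}v_i\frac{\omega_{il_i}}{\|\omega_{il_i}\|^2}\,\psi\Big(\frac{z-z_i}{\rho_{l_i}}\Big).
$$

*The constraints.* Fix $j$ with $\|\xi_j\|\le1$. Its own term contributes $v_j$ to $\langle\xi_j,V_2(z_j)\rangle/r$. Another term of level $l$ contributes zero if $e_j\le2J4^l$, by its support or by orthogonality. Otherwise, it contributes at most $\tau4^l$ in absolute value.

At most $J$ terms of level $l$ are nonzero at $z_j$, because if $i$ indexes one of them, all the others have indices in $I_{il}$. Hence,
$$
\langle\xi_j,V_2(z_j)\rangle/r\ge v_j-\sum_{l:\,2J4^l<e_j}J\tau4^l\ge v_j-\tau e_j .
$$
Together with the definition of $v_j$, this gives the inequalities in (6).

*The norm.* Changing the sign of $\zeta_i$ changes the sign of the $i$th term of $V_2$ and leaves the others unchanged. Cross terms therefore vanish on averaging over signs, and (S3) gives
$$
\mathbb E\|V_2\|_{H^s}^2\le Cr^2\mathcal N^{2\nu/n}\,\mathbb E\sum_i2^{\gamma l_i}\mathbf 1\{v_i>0\}.
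$$
When $v_i>0$, Lemma 3 gives $1+e_i\le4(1+\Xi_i)$ and $2^{l_i}\le CL2^{l_i^*}(1+\Xi_i)$. Hölder's inequality with exponents $2,4,4$ yields
$$
\begin{aligned}
\mathbb E_i\big[2^{\gamma l_i}\mathbf 1\{v_i>0\}\big]
&\le CL^\gamma(1+e_i)^{-\beta}\,\mathbb E_i\big[2^{\gamma l_i^*}(1+\Xi_i)^{\gamma+\beta}\mathbf 1\{v_i>0\}\big]\\
&\le CL^\gamma e^{-c\sqrt L}(1+e_i)^{-\beta}.
\end{aligned}
$$
Sum over $i$ using (7). Since $r^2\mathcal N^{1+2\nu/n}=\mu_1L^{2s/n}$, we conclude that
$$
\mathbb E\|V_2\|_{H^s}^2\le CL^{\gamma+2s/n}e^{-c\sqrt L}\le C.\qquad∎
$$

*Proof of the lower half of Theorem 1.* By Lemma 1, the law of $(x_i,\epsilon_i,\Pi\delta_i)$ is at most a constant $A$ times the auxiliary law. Apply rejection sampling to $m'=\lceil2Am\rceil$ auxiliary triples. With probability tending to one, this realizes the $m$ true triples as a subsample, all of whose members have $\|\xi_i\|\le1$.

Choose $r=c_0r_m$, with $c_0$ small enough that $m'\le\kappa M(r)$. Fix $\eta>0$. By (6) and Markov's inequality, for large $m$ the following holds with probability at least $1-\eta$. There is a $V$ with $\|V\|_{H^s}\le B_\eta$ and
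$$
r\langle\delta_i,V(z_i)\rangle\ge r^2-\epsilon_i\quad\text{whenever }z_i\in Q. \tag{11}
$$
Here we used that $V$ takes values in $\Pi\mathcal Y$.

By hypothesis, there is almost surely a unit vector $b_0$ orthogonal to $\delta_1,\dots,\delta_m$. Define
$$
u_\pm(x+hz)=tr\psi(z)\big(V(z)\pm b_0\big). \tag{12}
$$
By (S3), $\|u_\pm\|_{\mathcal H}\le Ct(B_\eta+1)$. By (S1), $\|u_\pm(x_i)\|^2\le Ct^2(B_\eta+1)^2r^2\psi(z_i)$. Choose a constant $t\in(0,\frac12]$ so that the first bound is at most $\Gamma-\|f\|_{\mathcal H}$ and the second is at most $2tr^2\psi(z_i)$. Then (11) gives
$$
\epsilon_i+2\langle\delta_i,u_\pm(x_i)\rangle\ge\big(1-2t\psi(z_i)\big)\epsilon_i+2tr^2\psi(z_i)\ge\|u_\pm(x_i)\|^2 .
$$
Thus both $f+u_+$ and $f+u_-$ belong to $\mathcal F_m$. Their values at $x$ are $2tr$ apart, so $R_m\ge tc_0r_m$. ∎

## IV. Examples

### A. Exponential Kernel and Brownian Noise

Let $n=1$, $G(x,x')=e^{-|x-x'|}$, and $\mathcal Y=L^2[0,1]$. Let the noise be Brownian motion conditioned to have $L^2$ norm at most one. Then $s=1$, $\nu=\frac12$, $\alpha=1$, and $\mu_k\asymp k^{-2}$, which is the critical case of Corollary 1.

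| Quantity | Order in probability |
|---|---|
| Optimal robust bound for truncated Gaussian noise of full rank in any fixed finite dimension | $m^{-1/3}$ |
| Actual error of ordinary KRR in $L^2[0,1]$ | at most $m^{-1/4}$ |
| Optimal robust bound in $L^2[0,1]$ | $(\log m/m)^{1/5}$ |

### B. Gaussian Kernel

The experiments in [4] use a Gaussian kernel $G$ with $G(x,x)=1$. Its RKHS falls outside Assumption 1, but the exponent can still be determined.

**Corollary 2.** *For the kernel $G\cdot I$, let $\|f\|_{\mathcal H}<\Gamma$ and let Assumptions 2 and 3 hold with $\mu_k\asymp k^{-2a}$. Then $\log R_m/\log m\to-1/(2\alpha+1/a)$ in probability.*

*Proof.* Proposition 3 uses only the embedding of $\mathcal H$ into $H^s$, which here holds for every $s$. Letting $s\to\infty$ gives the upper bound.

For the lower bound, fix $\iota>0$, and put $r=m^{-1/(2\alpha+1/a)-\iota}$ and $D=\lfloor r^{-1/a}\rfloor$. Use all $m'=\lceil2Am\rceil$ auxiliary samples. Each of the following statements holds with probability tending to one.

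Only $o(D)$ samples have $e_i\le\log m$. The Gaussian matrix $(g_{ik})$, indexed by these samples and by $3\le k\le D$, therefore has least singular value at least $\sqrt D/2$ [13, Theorem II.13]. Hence, the minimum-norm vector $U$ with $\sum_kg_{ik}U_k=1$ at these samples has $|U|\le1$. At each other sample, this sum is conditionally centered Gaussian with variance at most one, so all these sums exceed $1-\log m$.

The constant vector $V=r\sum_k\mu_k^{-1/2}U_kb_k$ thus has bounded norm and satisfies the inequality in (11) at every sample. The argument following (12) now applies to $u_\pm=trG(x,\cdot)(V\pm b_0)$, because $0\le G\le1$ and $\|G(x,\cdot)\|_G=1$. It gives $R_m\ge cr$. ∎

## V. Conclusion

In this work, we determined how fast optimal robust error bounds shrink for kernel regression with Hilbert-valued outputs. Compared with nondegenerate finite-dimensional noise, the boundary exponent in the sample count doubles and an effective dimension appears. For truncated Gaussian noise, this reverses the usual advantage of set-membership estimation over least squares. The matching lower bound requires a density of Gaussian type and a rank threshold that we have not optimized. Future work includes removing these two restrictions, obtaining rates that are uniform over the input domain, and treating data collected in closed loop.
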